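# Ceilings on the Dimension of Activity in Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chaotic activity of the classic random neural network has an effective dimension of at most 12.6% of the number of units, however strong the couplings. How much higher can the dimension be made by changing the units while keeping the couplings independent and identically distributed (i.i.d.)? We study this question within the large-$N$ mean-field theory. For arbitrary single-unit dynamics, we prove that the spectrum of the equal-time covariance matrix majorizes one explicit spectrum, fixed by the fraction $\beta$ of a unit's variance that is linear in its input. In particular, the dimension is at most $1-\beta^2$. For sigmoidal units with any linear filter, this gives the sharp ceiling $1-4/\pi^2\approx59.5\%$. For leaky integrators, 12.6% is the ceiling over all sigmoids. A long transmission delay, which changes no statistic of a single unit's activity, lifts this value above 36%. In the limit of long delay, the exponent with which the dimension vanishes at the onset of chaos changes from 3 to 2.

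---

Recordings of large neural populations are routinely summarized by their principal components, and the number of important components is read as evidence about the underlying circuit. Such a reading requires knowing which dimensions an unstructured circuit can produce. Because the dynamics of real neurons are known only roughly, the most useful statement would be a bound that holds whatever those dynamics are.

The standard unstructured circuit is the network of Sompolinsky, Crisanti, and Sommers [1], in which leaky integrators with a tanh nonlinearity interact through i.i.d. couplings. Clark, Abbott, and Litwin-Kumar [2] calculated its effective dimension and found that it saturates at strong coupling, at 12.6% of the network size for activations and 6.02% for pre-activations. They concluded that a further increase calls for structure in the couplings. Later studies examined structured couplings [3], external inputs [4], other nonlinearities [5], and finite time steps [6].

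The whole covariance matrix has since been identified with that of a noise-driven linear network [7–9]. This determines its eigenvalues at each frequency [7,10]. The equal-time spectrum, which is the one that principal components analysis measures, is harder to obtain. It has been solved for a white-noise-driven linear network in discrete time [11] and, in continuous time, in the limit of instability [12]. Each of these works evaluates particular models. To our knowledge, none bounds the dimension over a class of units.

In this Letter, we find such bounds and identify the units that attain them (Table I). Our main result compares entire spectra, so it applies even though the spectrum of a general network is unknown. We also show that the activity of single units does not determine the dimension.

| Units | Ceiling on $\mathrm{PR}^\phi$ | Ceiling on $\mathrm{PR}^x$ | Attained by |
|---|---|---|---|
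| Any dynamics with linear fraction $\beta$ | $1-\beta^2$ | not defined in general | sine, discrete time |
| Any linear filter, any sigmoid | $1-4/\pi^2\approx59.5\%$ | $\frac{\pi^2-4}{2\pi^2-4}\approx37.3\%$ | sign, discrete time |
| Leaky integrator, any sigmoid | 12.6% | 6.02% | sign |

TABLE I. Sharp ceilings on the effective dimension for i.i.d. couplings. The numerical values in the last row are those of [2].

*Model & Order Parameters:* There are $N$ identical units with couplings $J_{ij}\sim\mathcal N(0,g^2/N)$. Unit $i$ receives $\eta_i=\sum_jJ_{ij}\phi_j$, and its activation $\phi_i(t)$ is a causal functional of this input. Time may be continuous or discrete. As in [2], activity is assumed stationary with zero mean.

Single-site dynamical mean-field theory (DMFT) replaces $\eta$ by a Gaussian process with autocovariance $g^2C^\phi(\tau)$. It yields $C^\phi(\tau)$ and the mean linear response $S^\phi(\tau)$. We define the normalized power spectrum $p$, a probability measure, and the loop gain $s$ by

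$$c^\phi(\tau)=\frac{C^\phi(\tau)}{C^\phi(0)}=\int e^{i\omega\tau}p(d\omega),\qquad s(\omega)=g\int_0^\infty S^\phi(\tau)e^{-i\omega\tau}d\tau ,$$

with a sum in place of the last integral in discrete time. We assume $\sup|s|<1$, the stability condition of the equivalent linear network. It holds in every example below. With $X=J/g$, the equal-time covariance matrix divided by $C^\phi(0)$ is [7–9]

$$\Sigma^\phi=\int p(d\omega)\,(1-|s|^2)\,(1-sX)^{-1}(1-\bar sX^*)^{-1}.\tag{1}$$

We work at $N=\infty$, where $X$ is a circular element and $\operatorname{tr}$ denotes the normalized trace (Appendix A). Then $\operatorname{tr}\Sigma^\phi=1$, and the effective dimension is the participation ratio $\mathrm{PR}^\phi=1/\operatorname{tr}(\Sigma^\phi)^2$.

Equation (1) is exact for noise-driven linear units. For nonlinear units, it was derived by cavity and diagrammatic methods and tested in simulations. We take it as the definition of the large-$N$ theory and do not rederive it. Everything we deduce from it is proved.

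The order parameters we need are the moments

$$\mu_{mn}=\int s^m\bar s^{\,n}\,p(d\omega),\qquad \beta=\mu_{11}.\tag{2}$$

They are real and symmetric in $m,n$ because $p$ is even and $s(-\omega)=\bar s(\omega)$. The number $\beta$ is the variance of $S^\phi*\eta$, the best linear estimate of $\phi$ from $\eta$, divided by the variance of $\phi$. We call it the *linear fraction*.

Let $W_{mn}=X^mX^{*n}-X^{m-1}X^{*(n-1)}$, with the second term omitted if $m$ or $n$ is zero. These operators are orthonormal under the trace (Appendix A). Expanding Eq. (1) in powers of $X$ gives

$$\Sigma^\phi=\sum_{m,n\ge0}\mu_{mn}W_{mn},\qquad \frac1{\mathrm{PR}^\phi}=\sum_{m,n\geq0}\mu_{mn}^2=\iint\frac{p(d\omega_1)\,p(d\omega_2)}{|1-s(\omega_1)s(\omega_2)|^2}.\tag{3}$$

The last expression is the two-site cavity result of [2], which is therefore a sum of squares.

A *filter unit* passes its input through a causal linear filter with transfer function $h(\omega)$ to form a pre-activation $x$, and outputs $\phi(x)$ for an odd function $\phi$. Then $s=g\langle\phi'\rangle h$, and the normalized power spectrum of $x$ is $p^x=|s|^2p/\beta$. Since the vector of pre-activations is $hJ\phi$ in Fourier space, their normalized covariance is

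$$\Sigma^x=X\Big(\sum_{m,n}\mu^x_{mn}W_{mn}\Big)X^*,\qquad \mu^x_{mn}=\int s^m\bar s^{\,n}p^x(d\omega)=\frac{\mu_{m+1,n+1}}{\beta}.\tag{4}$$

*Flattest spectrum.*—Write $A\succeq A'$, and say that $A$ majorizes $A'$, if $\operatorname{tr}f(A)\ge\operatorname{tr}f(A')$ for every convex $f$. Equivalently, the total variances agree, and every leading fraction of the principal components holds at least as much variance for $A$ as for $A'$. The dimension of $A$ is then no larger than that of $A'$, whether it is measured by the participation ratio, by spectral entropy, or by the number of components needed to reach a given share of the variance.

For $0\le b<1$, define

$$\Lambda_b=\sum_{m\ge0}b^mW_{mm}=(1-b)\sum_{m\ge0}b^mX^mX^{*m}.$$

This is the normalized covariance of the discrete-time linear network whose spectrum was found by Zavatone-Veth [11]. Our main result is that it is extremal among all networks.

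**Result 1.** *For any single-unit dynamics and any $0\le b\le\beta$,*

$$\Sigma^\phi\succeq\Lambda_b,\qquad\text{and for filter units also}\qquad \Sigma^x\succeq X\Lambda_bX^*.\tag{5}$$

*In particular, $\mathrm{PR}^\phi\le1-\beta^2$ and $\mathrm{PR}^x\le(1-\beta^2)/(2-\beta^2)$. The bound on $\mathrm{PR}^\phi$ is an equality exactly when $s(\omega)$ is distributed uniformly on a circle about the origin under $p$.*

If $\beta=0$, then $\Sigma^\phi=1$, so take $\beta>0$. The proof has three steps.

First, we remove the phases. Replacing $X$ by $e^{i\theta}X$ leaves the spectrum of $\Sigma^\phi$ unchanged and multiplies $W_{mn}$ by $e^{i(m-n)\theta}$. The map $A\mapsto\operatorname{tr}f(A)$ is convex for convex $f$ [13]. Averaging over $\theta$ therefore gives

$$\Sigma^\phi\succeq\Sigma^\circ=\sum_m\mu_{mm}W_{mm}.\tag{6}$$

Second, we unfold the recurrence into layers. Let $R_q(A)=1-q+qBAB$, where $B$ is distributed as $|X|$ and is free from $A$. Put $q_j=\mu_{j+1,j+1}/\mu_{jj}$. In Appendix A we show that, in distribution,

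$$\sum_{m\le L}\mu_{mm}W_{mm}=R_{q_0}R_{q_1}\cdots R_{q_{L-1}}(1).\tag{7}$$

Each layer is monotone (Appendix B): for $A$ and $A'$ of unit trace,

$$A\succeq A'\ \text{ and }\ 1\ge q\ge q'\ge0\quad\Longrightarrow\quad R_q(A)\succeq R_{q'}(A').\tag{8}$$

Third, we compare the layers. Since $\mu_{jj}=\int|s|^{2j}p(d\omega)$, the Cauchy–Schwarz inequality gives

$$\beta=q_0\le q_1\le q_2\le\cdots<1.\tag{9}$$

Using Eq. (8) $L$ times, the operator in Eq. (7) majorizes $R_b^L(1)$. The two sides converge in norm to $\Sigma^\circ$ and $\Lambda_b$, which proves the first part of Eq. (5). For $\Sigma^x$, the same phase average gives the chain $R_1R_{q_1}R_{q_2}\cdots$. This majorizes $R_1R_bR_b\cdots$, which is the distribution of $X\Lambda_bX^*$.

The bounds on the participation ratios follow from orthonormality and $X\Lambda_bX^*=1+\sum_{m\ge1}b^{m-1}W_{mm}$. By Eq. (9), $\mu_{mm}\ge\beta^m$. Equation (3) then shows that $\mathrm{PR}^\phi=1-\beta^2$ if and only if $\mu_{mn}=\beta^m\delta_{mn}$. These are the moments of the uniform measure on the circle $|s|=\sqrt\beta$, which completes the proof.

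The bounds are attained by the discrete-time network $x_i(t+1)=\sum_jJ_{ij}\phi(x_j(t))$. In its chaotic state, $x$ is white with some variance $\sigma^2$, so $p$ is uniform and $s=\sqrt\beta\,e^{-i\omega}$. Thus $\Sigma^\phi=\Lambda_\beta$ and $\Sigma^x=X\Lambda_\beta X^*$. For $\phi=\sin$, one finds $\beta=\sigma^2/\sinh\sigma^2$, which takes every value in $(0,1)$ as $g$ varies. Result 1 is therefore sharp for every $\beta$. This example also shows that the dimension can approach 100% if the nonlinearity is unrestricted.

*Sigmoidal units.*—We call $\phi$ a *sigmoid* if it is nonzero, odd, nondecreasing, and concave on $(0,\infty)$. The class includes tanh, erf, clipped linear functions, sublinear powers, and the sign function, at any gain. For $x$ and $x'$ jointly Gaussian, each with variance $C^x(0)$ and with correlation coefficient $u$, let

$$F(u)=\langle\phi(x)\phi(x')\rangle,\qquad G(u)=\int_0^uF(v)\,dv.$$

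A star marks quantities for the sign function, for which $F_*(u)=(2/\pi)\arcsin u$ [14]. In Appendix C we prove that, for every sigmoid,

$$\sqrt{1-u^2}\,F'(u)\ \text{ is nonincreasing on }[0,1).\tag{10}$$

The decrease is strict unless $\phi$ is a multiple of the sign function.

Equation (10) says that $F'/F_*'$ is nonincreasing. If a ratio of positive functions is nonincreasing, so is the ratio of their integrals from zero, and strictness is inherited. Hence $F/F_*$ and $G/G_*$ are nonincreasing, and for $0\le u\le1$,

$$\frac{F(u)}{F(1)}\ge F_*(u),\qquad\frac{G(u)}{G(1)}\ge\frac{G_*(u)}{G_*(1)}.\tag{11}$$

For a filter unit, $\beta=\langle\phi'\rangle^2C^x(0)/C^\phi(0)=F'(0)/F(1)$. Letting $u\to0$ in Eq. (11) gives $\beta\ge2/\pi$, the classical value for a hard limiter. Result 1 now applies with $b=2/\pi$.

**Result 2.** *For filter units with any filter and any sigmoid, $\Sigma^\phi\succeq\Lambda_{2/\pi}$ and $\Sigma^x\succeq X\Lambda_{2/\pi}X^*$. In particular,*

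$$\mathrm{PR}^\phi\le1-\frac4{\pi^2},\qquad\mathrm{PR}^x\le\frac{\pi^2-4}{2\pi^2-4}.\tag{12}$$

*The discrete-time network of sign units attains all of these bounds.*

Linear adaptation, synaptic filtering, resonance, and delay are all covered. None of them can produce a spectrum flatter than $\Lambda_{2/\pi}$. Discrete updating is needed to reach this ceiling: if the autocovariance of $x$ is continuous in time and decays to zero, then $\mathrm{PR}^\phi<57\%$ (Appendix E).

*Leaky integrators.*—We now specialize to

$$(1+\partial_t)x_i(t)=\eta_i(t-d),\tag{13}$$

where $d\ge0$ is a transmission delay. The model of [1,2] has $d=0$. We consider the chaotic DMFT solution, for which $c^x(\tau)=C^x(\tau)/C^x(0)$ decays to zero, and set $\nu=g^2\langle\phi'\rangle^2$. In addition to the participation ratio, we track the dimensions

$$D_k^a=\big[\operatorname{tr}(\Sigma^a)^k\big]^{-1/(k-1)},\qquad k=2,3,\ldots,\quad a\in\{x,\phi\}.$$

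Here $D_2^a=\mathrm{PR}^a$, and the limit $D_\infty^a$ is the inverse of the upper edge of the spectrum.

**Result 3.** *For Eq. (13) at any fixed delay, the sign function maximizes every $D_k^a$ over all sigmoids and all $g$. Up to a scale factor, it is the only maximizer of $\mathrm{PR}^\phi$ and of $\mathrm{PR}^x$.*

At $d=0$, the sign function gives the strong-coupling limit evaluated in [2]. The values 12.6% and 6.02% are therefore ceilings for the entire class of sigmoids.

To prove Result 3, note that $s=\sqrt\nu\,e^{-i\omega d}/(1+i\omega)$ and $(1+i\omega)^{-m}=\langle e^{-i\omega\Gamma_m}\rangle$, where $\Gamma_m$ is a sum of $m$ independent unit exponential variables. With $\Gamma'_n$ an independent copy,

$$\mu_{mn}=\nu^{(m+n)/2}\big\langle c^\phi\big(\Gamma_m-\Gamma_n'+(m-n)d\big)\big\rangle.\tag{14}$$

The same formula with $c^x$ gives $\mu^x_{mn}$. In Appendix D we deduce from Eq. (11) that

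$$1>\nu\ge\nu_*=\frac1{\pi-2},\qquad c^a(\tau)\ge c^a_*(\tau)>0,\tag{15}$$

with $\nu>\nu_*$ unless $\phi$ is a multiple of the sign function. Thus sign units minimize every $\mu_{mn}$ and $\mu^x_{mn}$, and all of these moments are positive. Each $\operatorname{tr}(\Sigma^a)^k$ is a power series in these moments with nonnegative coefficients (Appendix A), so it too is minimized. Uniqueness follows because $\mu_{10}^2$ appears in Eq. (3) and $(\mu_{10}^x)^2$ appears in Eq. (A1).

Equation (15) also shows that the effective coupling $g\langle\phi'\rangle$ lies between 0.935 and 1 throughout the chaotic phase of the noise-free model. The near-criticality reported for tanh by Shen and Hu [7] is thus a property of every sigmoid.

*Delays.*—The single-site problem depends on the filter only through $|h(\omega)|$ (see, e.g., [15]). A delay therefore leaves the full probability law of a unit's activity unchanged. It also leaves the covariance eigenvalues at each frequency unchanged, because it only rotates $X$ by a phase at that frequency. Nevertheless, it changes the dimension.

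**Result 4.** *For Eq. (13) with any sigmoid, every $D_k^a$ is nondecreasing in $d$, and both participation ratios are strictly increasing. As $d\to\infty$, $\Sigma^\phi\to\Sigma^\circ$ in norm, and*

$$\Big(1+\frac{\beta^2}{1-\nu^2}\Big)^{-1}\le\lim_{d\to\infty}\mathrm{PR}^\phi\le1-\beta^2.\tag{16}$$

For the proof, let $\bar c_n$ be the convolution of $c^\phi$ with $n$ copies of $e^{-|\tau|}/2$. By Appendix D, $c^\phi$ is even and decreases strictly to zero in $|\tau|$. Nonnegative even functions that are nonincreasing in $|\tau|$ are mixtures of indicators of centered intervals, so this class is closed under convolution. Hence $\bar c_n$ belongs to it, and also tends to zero. Equation (14) becomes

$$\mu_{n+k,n}=\nu^{n+k/2}\langle\bar c_n(\Gamma_k+kd)\rangle.$$

The diagonal moments, $k=0$, do not depend on $d$. All others decrease to zero, strictly so when $n=0$. The same holds for $\mu^x_{mn}$. Monotonicity of $D_k^a$ follows as in Result 3, and convergence in norm follows by dominated convergence. Finally, $|s|^2\le\nu$ gives $\beta^m\le\mu_{mm}\le\beta\nu^{m-1}$ for $m\ge1$. Inserting this in Eq. (3) proves Eq. (16).

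For sign units, the lower bound in Eq. (16) is 36.4%, nearly three times the value without delay. The effect is larger near the onset of chaos. For tanh units with $\epsilon=g-1\ll1$ and $d=0$, it was found in [2] that $C^x(0)\simeq\epsilon$, $\nu\simeq1-\epsilon^2/3$, and $\mathrm{PR}^\phi\simeq\epsilon^3/4.27$. The third Hermite component of tanh gives $1-\beta\simeq\frac23C^x(0)^2$. Since $\beta\le\nu$, the lower bound in Eq. (16) is at least $1-\nu^2$, so

$$\tfrac23\epsilon^2\,[1+o(1)]\le\lim_{d\to\infty}\mathrm{PR}^\phi\le\tfrac43\epsilon^2\,[1+o(1)].\tag{17}$$

Networks whose single units behave identically can thus differ in dimension by an arbitrarily large factor.

*Discussion.*—Equation (3) separates two causes of low dimension. The diagonal moments describe signals that reach two units along paths of equal length. These signals arrive together whatever the phase of the response, and their weight is bounded below by the linear fraction. The off-diagonal moments describe paths of unequal length, which contribute only while the signals overlap in time. A delay removes the second cause. The first can be reduced only as far as the nonlinearity permits, and for sigmoids it leaves the spectrum $\Lambda_{2/\pi}$.

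The bounds give a test of the i.i.d. hypothesis that requires no knowledge of the filter. They also extend to driven networks. Equation (1) remains valid when each unit receives an independent stationary Gaussian drive [8]. If recurrent input supplies a fraction $\chi$ of the variance of $x$, then $\beta=\chi F'(0)/F(1)\ge2\chi/\pi$ for any sigmoid. Result 1 gives $\mathrm{PR}^\phi\le1-4\chi^2/\pi^2$. Within this class of models, a measured dimension above 59.5% requires external drive and sets a lower bound on its share.

Two extremal problems remain open. For sigmoidal filter units in continuous time, we have located the supremum of $\mathrm{PR}^\phi$ only between 36% and 57%. For leaky integrators, we have ordered all integer moments of the spectra but have not shown that the ordering is one of majorization.

---

*Appendix A: The circular element.*—The matrix $J/g$ converges in mixed moments to a circular element $X$ [16]. Also, $\limsup_N\|(J/g)^m\|\le m+1$ almost surely for each $m$ [17]. With submultiplicativity and $\sup|s|<1$, this makes the tails of the power series of Eq. (1) small uniformly in large $N$. The eigenvalue distribution of Eq. (1) therefore converges to that of the operator used here.

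We use the standard Fock representation [16]. Take a Hilbert space whose orthonormal basis is the set of words in the letters 1 and 2, with empty word $\Omega$. Let $\ell_a$ prepend the letter $a$, so that $\ell_a^*\ell_b=\delta_{ab}$. Then $X=\ell_1+\ell_2^*$ and $\operatorname{tr}A=\langle\Omega,A\Omega\rangle$. Since $\ell_2^*\ell_1=0$,

$$X^m=\sum_{i=0}^m\ell_1^{m-i}\ell_2^{*i},\qquad X^mX^{*n}=\sum_{i=0}^m\sum_{j=0}^n\ell_1^{m-i}\ell_2^{*i}\ell_2^{j}\ell_1^{*(n-j)}.$$

In particular, $\|X^m\|\le m+1$. Because $|\mu_{mn}|\le(\sup|s|)^{m+n}$, all series in the main text converge in norm.

The terms with $i,j\ge1$ sum to $X^{m-1}X^{*(n-1)}$. Thus $W_{mn}$ is the sum of the terms with $i=0$ or $j=0$, which has two consequences.

1. The vector $W_{mn}\Omega$ is the word with $m$ ones followed by $n$ twos. Hence the $W_{mn}$ are orthonormal.
2. The operators $X$, $X^*$, and $W_{mn}$ have nonnegative matrix elements. Hence $\operatorname{tr}(\Sigma^\phi)^k$ and $\operatorname{tr}(\Sigma^x)^k$ are power series with nonnegative coefficients in $\mu_{mn}$ and $\mu^x_{mn}$, respectively.

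Furthermore, $XW_{mn}X^*=W_{m+1,n+1}$, plus $W_{mn}$ if $m$ or $n$ is zero. Therefore

$$\frac1{\mathrm{PR}^x}=1+2\sum_{k\ge1}(\mu^x_{k0})^2+\sum_{m,n\geq0}(\mu^x_{mn})^2=\iint\frac{2-|s_1s_2|^2}{|1-s_1s_2|^2}\,p^x(d\omega_1)\,p^x(d\omega_2),\tag{A1}$$

where $s_i=s(\omega_i)$. This agrees with the cavity result of [2].

To obtain Eq. (7), we use the polar decomposition $X=UB$, in which $U$ is a Haar unitary free from $B=|X|$. The conjugates $B_j=U^jBU^{-j}$ are then mutually free [16,18]. Since $X^m=B_1\cdots B_mU^m$, we have $X^mX^{*m}=B_1\cdots B_mB_m\cdots B_1$. Using $\mu_{mm}=q_0\cdots q_{m-1}$,

$$\sum_{m\le L}\mu_{mm}W_{mm}=1-q_0+q_0B_1\big[\,1-q_1+q_1B_2[\,\cdots]B_2\,\big]B_1,$$

where the innermost bracket, enclosed by $B_L$, equals 1. The bracket enclosed by $B_j$ involves only $B_{j+1},\dots,B_L$, so it is free from $B_j$. This is Eq. (7).

*Appendix B: Deriving Eq. (8).*—We first show that $A\succeq A'$ implies $BAB\succeq BA'B$. This is an instance of the preservation of convex order by free convolution (see, e.g., [19]), and we include a short proof.

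Let $A_n$ be the $n\times n$ diagonal matrix whose entries are the averages of the quantile function of $A$ over $n$ equal subintervals of $[0,1]$. Define $A'_n$ likewise. The diagonal of $A_n$ majorizes that of $A_n'$. By the theorems of Hardy–Littlewood–Pólya and Birkhoff [20], $A_n'$ is a convex combination of matrices $PA_nP^T$ with $P$ a permutation matrix.

Let $Y$ have i.i.d. $\mathcal N(0,1/n)$ entries. Since $YP$ has the same law as $Y$, convexity gives

$$\langle\operatorname{tr}f(YA_n'Y^T)\rangle_Y\le\langle\operatorname{tr}f(YA_nY^T)\rangle_Y.$$

The limiting spectra are bounded, so we may take $f$ Lipschitz. As $n\to\infty$, the two sides converge to $\operatorname{tr}f(BA'B)$ and $\operatorname{tr}f(BAB)$ by asymptotic freeness.

Majorization is preserved by affine maps, so $R_q(A)\succeq R_q(A')$. For $q>0$ and $t=q'/q$, we have $R_{q'}(A')=(1-t)+tR_q(A')$. Because $R_q(A')$ has unit trace, Jensen's inequality gives $f(1)\le\operatorname{tr}f(R_q(A'))$. Hence $R_q(A')\succeq R_{q'}(A')$, which completes Eq. (8). The case $q=0$ is trivial.

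*Appendix C: Deriving Eq. (10).*—Rescaling its argument maps a sigmoid to a sigmoid, so we may set $C^x(0)=1$. Price's theorem [21] gives, for $0\le u<1$,

$$2\pi\sqrt{1-u^2}\,F'(u)=\iint e^{-Q}\,d\phi(y)\,d\phi(z),\qquad Q=\frac{y^2+z^2-2uyz}{2(1-u^2)}.$$

Away from zero, $\phi'$ is even, nonnegative, and nonincreasing in $|y|$. The measure $d\phi$ is therefore a positive mixture of a point mass at zero and Lebesgue measures on intervals $[-a,a]$, $0<a\le\infty$. It suffices to show that $I(u)=\iint e^{-Q}m_1(dy)\,m_2(dz)$ is nonincreasing for any two such components $m_1$ and $m_2$.

Let brackets denote the average under the probability measure proportional to $e^{-Q}m_1m_2$. Then

$$-\frac{I'(u)}{I(u)}=\langle\partial_uQ\rangle=\frac{u\langle y^2+z^2\rangle-(1+u^2)\langle yz\rangle}{(1-u^2)^2}.$$

Given $y\ge0$, the variable $z$ is either zero or a Gaussian of mean $uy$ and variance $v=1-u^2$ conditioned to lie in $[-a,a]$. In the second case, its conditional mean minus $uy$ is a positive multiple of

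$$e^{-(a+uy)^2/2v}-e^{-(a-uy)^2/2v}\le0,$$

and is zero if $a=\infty$. In both cases, the conditional mean is at most $uy$. The symmetry $(y,z)\to(-y,-z)$ then gives $\langle yz\rangle\le u\langle y^2\rangle$. Exchanging the two variables gives $\langle yz\rangle\le u\langle z^2\rangle$. Averaging these inequalities,

$$-\frac{I'(u)}{I(u)}\ge\frac{u\,\langle y^2+z^2\rangle}{2(1-u^2)}.$$

This is positive for $0<u<1$ unless both components are point masses. Equation (10) and its strict form follow.

*Appendix D: Leaky-integrator DMFT.*—For any delay, $c=c^x$ obeys the Newtonian equation of [1],

$$\ddot c=c-\gamma F(c),\qquad\gamma=g^2/C^x(0),$$

with $c(0)=1$, $\dot c(0)=0$, and $c(\infty)=0$. Conservation of energy gives $\dot c^2=c^2-2\gamma G(c)$. Setting $\tau=0$ fixes $2\gamma G(1)=1$. Since $\nu=\gamma F'(0)$,

$$\dot c^2=c^2-\frac{G(c)}{G(1)},\qquad\nu=\lim_{u\to0}\frac{G(u)}{u^2G(1)}.\tag{D1}$$

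The Hermite expansion of $\phi$ gives $F(u)=\sum_{k\ \mathrm{odd}}a_k^2u^k$. A linear $\phi$ would make $c$ constant, so some $a_k$ with $k\ge3$ is nonzero. Then $G(u)/u^2$ is strictly increasing on $(0,1]$ and $F(1)>2G(1)$. It follows that $\nu<1$, that $\ddot c(0)<0$, and that $\dot c^2>0$ whenever $0<c<1$.

Thus $c$ decreases strictly for $\tau>0$. It never reaches zero because $|\dot c|\le|c|$. The time it takes to fall to a level $u\in(0,1)$ is

$$\tau(u)=\int_u^1\frac{dv}{\sqrt{v^2-G(v)/G(1)}}.$$

By Eq. (11), this time is at least as long as for the sign function, so $c^x\ge c^x_*$. Using Eq. (11) again,

$$c^\phi=\frac{F(c^x)}{F(1)}\ge F_*(c^x)\ge F_*(c^x_*)=c^\phi_*.$$

Since $F$ is strictly increasing, $c^\phi$ also decreases strictly to zero.

Finally, $G/G_*$ is nonincreasing, so Eq. (D1) gives $\nu\ge\nu_*$. The inequality is strict unless $\phi$ is a multiple of the sign function. With $F_*'(0)=2/\pi$ and $G_*(1)=1-2/\pi$, we obtain $\nu_*=1/(\pi-2)$. This proves Eq. (15).

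*Appendix E: Continuous time.*—Consider a sigmoidal filter unit for which $c^x$ is continuous and decays to zero. Choose $\tau$ with $c^x(\tau)=\sqrt3/2$. Integrating Eq. (10) gives $F(u)\le F'(0)\arcsin u$, so $c^\phi(\tau)\le\pi\beta/3$. For $w(\omega)=1+\frac12\cos\omega\tau$,

$$\int|s|^2w\,p(d\omega)=\beta\Big(1+\frac{\sqrt3}4\Big),\qquad\int w^2p(d\omega)\le\frac54+\frac{\pi\beta}3.$$

The Cauchy–Schwarz inequality yields

$$q_1=\frac{\mu_{22}}\beta\ge\frac{\beta\,(1+\sqrt3/4)^2}{5/4+\pi\beta/3}>0.682.$$

The last step uses $\beta\ge2/\pi$ and the fact that the middle expression increases with $\beta$. By Eq. (9), $\mu_{mm}\ge\beta q_1^{m-1}$ for $m\ge1$. Equation (3) then gives

$$\frac1{\mathrm{PR}^\phi}\ge1+\frac{4/\pi^2}{1-0.682^2}>1.757,$$

and so $\mathrm{PR}^\phi<0.57$.

---

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Dimension of activity in random neural networks, Phys. Rev. Lett. **131**, 118401 (2023); arXiv:2207.12373.

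[3] D. G. Clark, O. Marschall, A. van Meegen, and A. Litwin-Kumar, Connectivity structure and dynamics of nonlinear recurrent neural networks, arXiv:2409.01969.

[4] Z. Zhao, M. J. Pasek, and I. M. Nemenman, Random neural networks match observed dimensionality of neural population recordings and motivate stronger experimental tests, arXiv:2605.26551.

[5] G. Mato, F. Rigatuso, and G. Torroba, Dynamics of random recurrent neural networks: colored noise and sublinear activations, arXiv:2610.31575.

[6] D. G. Clark, Lyapunov spectrum of random neural networks, arXiv:2610.12426.

[7] X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks, arXiv:2508.05288.

[8] D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489, Eqs. (20)–(22).

[9] A. Wakhloo, preprint (2026), cited as Ref. 24 of [8].

[10] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

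[11] J. A. Zavatone-Veth, Stationary covariance spectra of discrete-time non-normal random recurrent dynamics, arXiv:2606.31944. The phase invariance of $X$ behind our Eq. (6) is used there to solve the discrete-time model.

[12] P. Feng, Covariance spectra of random linear systems near instability, arXiv:2610.34920.

[13] D. Petz, J. Math. Anal. Appl. **109**, 74 (1985).

[14] J. H. Van Vleck and D. Middleton, Proc. IEEE **54**, 2 (1966).

[15] S. P. Muscinelli, W. Gerstner, and T. Schwalger, How single neuron properties shape chaotic dynamics and signal transmission in random neural networks, arXiv:1812.06925.

[16] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).

[17] Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields **73**, 555 (1986).

[18] U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).

[19] C.-X. Soong, Higher-order convex orders under free multiplicative convolution, arXiv:2610.29258.

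[20] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer, 2011).

[21] R. Price, IRE Trans. Inf. Theory **4**, 69 (1958).
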